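# Semi-Supervised PAC-Bayes Bounds for the Majority Vote of Arbitrarily Weak Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

When a majority vote has margins of order $\theta$, the known PAC-Bayes bounds on its risk need on the order of $\mathrm{KL}(Q\|P)/\theta^2$ labelled examples or more. We show that unlabelled data can remove $\theta$ from this requirement. Uniformly over all posteriors $Q$, the C-bound can be estimated, and a majority vote that attains it can be learned. The error depends only on the number of labels, on $\mathrm{KL}(Q\|P)$, and on the relative dispersion of the pairwise disagreements of the voters, which is measured without labels. For bounded dispersion and fixed accuracy, $O(\mathrm{KL}(Q\|P)^2)$ labels suffice, however close the Gibbs risk is to $1/2$. We prove matching lower bounds. In particular, the square is necessary.

## 1 Introduction

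PAC-Bayes theory [1, 2] bounds the risk of a voter drawn from a posterior $Q$ in terms of the divergence $K$ between $Q$ and a prior $P$. Lacasse, Laviolette, Marchand, Germain and Usunier [3] extended it to votes that are accurate because the errors of very weak voters cancel. Their C-bound $C_Q$ can be close to zero while the Gibbs risk is close to $1/2$. However, their estimates of $C_Q$ deteriorate in exactly this situation, even with unlimited unlabelled data. They argued that this is probably unavoidable, since a better estimate would also improve the PAC-Bayes theorem for the Gibbs classifier.

In this paper, we prove such an improved theorem. It uses unlabelled data to measure the *variance* of the disagreement between two voters, in addition to its mean. Let $\rho_Q$ be the resulting relative dispersion (Definition 2). With $m$ labels, we estimate every $C_Q$ to within $O((K^2\rho_Q^2/m)^{1/4}+K/\sqrt m)$. We also learn one majority vote $\widehat B$ such that, for every $Q$ whose Gibbs risk is at most $1/2$,

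$$\sqrt{R(\widehat B)}\ \le\ \sqrt{C_Q}+O\left(\Big(\frac{K^2\rho_Q^2}{m}\Big)^{1/6}+\frac K{\sqrt m}\right).$$

The size of the margins does not appear, and nothing is assumed about the voters or the data distribution. The exponents $1/4$ and $1/6$ are optimal. No such result holds without unlabelled data, or if the dispersion is replaced by the mean covariance of the errors.

## 2 Basic Definitions

Examples $(\mathbf x,y)\in\mathcal X\times\{-1,+1\}$ follow an unknown distribution $D$ with input marginal $D_{\mathcal X}$, and $S\sim D^m$ is the labelled sample. The voters $h:\mathcal X\to\{-1,+1\}$ form a set $\mathcal H$, and $(h,\mathbf x)\mapsto h(\mathbf x)$ is assumed measurable. We write $R$ for the true risk and $R_S$ for the empirical risk. The letter $c$ denotes universal constants that may change from line to line.

Inner products and norms are those of $L^2(D)$, in which $y$ is a unit vector. A posterior $Q$ defines the function $f_Q=\mathbf E_{h\sim Q}\,h$, the majority vote $B_Q=\operatorname{sgn}f_Q$, and the Gibbs risk $R(G_Q)=\mathbf E_{h\sim Q}R(h)$. Let $d(h,h')=\Pr(h(\mathbf x)\ne h'(\mathbf x))$, and let $d_Q$ be its mean under $Q\times Q$. Put

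$$\theta_Q\overset{\rm def}=\langle y,f_Q\rangle=1-2R(G_Q),\qquad \sigma_Q^2\overset{\rm def}=\|f_Q\|^2=1-2d_Q .$$

We only consider posteriors with $\sigma_Q>0$ and $\mathrm{KL}(Q\|P)<\infty$. For these, let

$$u_Q\overset{\rm def}=\frac{f_Q}{\sigma_Q},\qquad \gamma_Q\overset{\rm def}=\langle y,u_Q\rangle=\frac{\theta_Q}{\sigma_Q},\qquad K_Q\overset{\rm def}=\max\{1,\lceil\mathrm{KL}(Q\|P)\rceil\}.$$

When $\gamma_Q\ge0$, the C-bound of [3] reads

$$R(B_Q)\ \le\ \|y-\gamma_Qu_Q\|^2=1-\gamma_Q^2\overset{\rm def}=C_Q. \tag{1}$$

We will use the change of measure inequality

$$\mathbf E_T\,\varphi\le\mathrm{KL}(T\|\Pi)+\ln\mathbf E_\Pi\, e^{\varphi}. \tag{2}$$

We recall the PAC-Bayes theorem in the form that its usual proof [2] reaches just before applying Jensen's inequality. Here $\mathrm{kl}$ is the divergence between Bernoulli distributions.

**Theorem 1** *(PAC-Bayes Theorem) Consider events indexed by $\omega$, with probabilities $p_\omega$ and frequencies $\hat p_\omega$ in an i.i.d. sample of size $m$. For any prior $\Pi$ and any $\delta\in(0,1]$,*

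$$\Pr\left(\forall T:\ \mathbf E_{\omega\sim T}\,\mathrm{kl}(\hat p_\omega\|p_\omega)\le\frac1m\Big[\mathrm{KL}(T\|\Pi)+\ln\frac{m+1}\delta\Big]\right)\ge1-\delta .$$

When $R(G_Q)$ is near $1/2$, this determines $\theta_Q$ to within about $\sqrt{K_Q/m}$. It therefore says nothing about $\gamma_Q$ until $m$ exceeds $K_Q/\sigma_Q^2$, even if $\sigma_Q$ is known exactly. Later second-order bounds [4, 5, 6] share this threshold. So do margin bounds, from [7] to the worst-case optimal bound of [8]. The aggregation method of [9] uses unlabelled data, but it takes bounds on the voters' risks as input.

Fewer labels are known to suffice under a model for the whole collection of voters or features, such as conditional independence [10, 11] or a sparse Gaussian mixture [12]. Here, the useful voters are unknown and may have tiny prior mass. The remaining voters are arbitrary.

Until Proposition 8, we suppose that $D_{\mathcal X}$ is known. Inner products between functions of $\mathbf x$ are then available without labels.

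## 3 A Bound on the Number of Votes that Does Not Depend on $\sigma_Q$

**Definition 2** The *dispersion* $\tau_Q$ and the *relative dispersion* $\rho_Q$ of a posterior are given by

$$\tau_Q^2\overset{\rm def}=\mathop{\mathbf E}_{h,h'\sim Q}\langle h-f_Q,\,h'-f_Q\rangle^2,\qquad \rho_Q\overset{\rm def}=\frac{\tau_Q}{\sigma_Q^2}.$$

Thus $\tau_Q$ is the Hilbert–Schmidt norm of the covariance operator $\Sigma_Q=\mathbf E_{h\sim Q}(h-f_Q)\otimes(h-f_Q)$. In particular,

$$\operatorname{tr}(\Sigma_Q\Sigma_{Q'})\le\tau_Q\tau_{Q'},\qquad\langle g,\Sigma_Q\,g\rangle\le\tau_Q\|g\|^2. \tag{3}$$

The next result relates the dispersion to the quantities of [3]. Let $\theta_h=1-2R(h)$ be the *advantage* of $h$, and let $\mathrm{cov}_{\rm err}(h,h')$ be the covariance of the error indicators of two voters.

**Proposition 3** *With $h,h'$ drawn independently from $Q$, we have*

$$\rho_Q\le\frac{\sqrt{\mathbf{Var}\,d(h,h')}}{1/2-d_Q},\qquad \tau_Q\le\mathbf{Var}\,\theta_h+4\sqrt{\mathbf E\,\mathrm{cov}_{\rm err}(h,h')^2}.$$

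*If $Q$ is uniform on $n$ voters with pairwise independent errors and $\theta_Q>0$, then*

$$C_Q\le\frac1{n\theta_Q^2},\qquad\rho_Q\le\frac{\mathbf{Var}\,\theta_h}{\theta_Q^2}+\frac1{\theta_Q^2\sqrt n}.$$

**Proof.** Centering a function of $(h,h')$ in each argument is an orthogonal projection of $L^2(Q\times Q)$. It sends constants to zero and $\langle h,h'\rangle$ to $\langle h-f_Q,h'-f_Q\rangle$. It sends $\theta_h\theta_{h'}$ to a function of norm $\mathbf{Var}\,\theta_h$. The first two claims now follow from

$$\langle h,h'\rangle=1-2d(h,h')=\theta_h\theta_{h'}+4\,\mathrm{cov}_{\rm err}(h,h').$$

In the independent case, $4\,\mathrm{cov}_{\rm err}(h,h')$ lies in $[0,1]$ and vanishes unless $h=h'$. Its mean and mean square are thus at most $1/n$, and $\theta_Q^2\le\sigma_Q^2\le\theta_Q^2+1/n$. ∎

Hence a large enough population of voters with comparable advantages and pairwise independent errors has $C_Q\approx0$ and $\rho_Q=O(1)$, however small the advantages are. All our upper bounds come from the fact that there are few essentially different votes with bounded $\rho_Q$.

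**Theorem 4** *Let $K\ge1$, $b\ge0$ and $r>0$. Consider any family of posteriors with $\mathrm{KL}(Q\|P)\le K$ and $\rho_Q\le b$, such that $\|u_Q-u_{Q'}\|>r$ for any two of them. With $c_0=2\cdot10^6$, its cardinality is at most*

$$\exp\left(c_0K^2\Big(1+\frac{b^2}{r^4}\Big)\right).$$

A maximal such family is an *$r$-net*: every posterior with these values of $K$ and $b$ has its $u_Q$ within distance $r$ of that of a member. Building the net requires no labels.

The classical way to count votes is Maurey's argument [13, 7], which replaces $f_Q$ by the average of a committee of $k$ voters drawn from $Q$. It needs $k\approx1/(\sigma_Qr)^2$. We will use committees of about $K$ voters. Such a committee may be useless as a predictor, but we show that it *identifies* $f_Q$, because its inner products with the other voters can be computed from unlabelled data.

Approximating all rows of a bounded matrix by a logarithmic sample goes back to [14], among others. Applying (2) to the directions of a robust mean estimator is an idea of [15]. Theorem 4 is also related to list-decodable mean estimation [16], where only the operator norm of $\Sigma_Q$ is bounded and the error grows exponentially with $K$.

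We need the median of means (see [17]). Given $Z_1,\dots,Z_k$ and an integer $1\le s\le k$, form $s$ consecutive blocks of length $\lfloor k/s\rfloor$. Let $M_s$ be the $\lceil s/2\rceil$-th smallest block average. For $s>k$, let $M_s=0$.

**Lemma 5** *If the $Z_i$ are i.i.d. with variance $v$ and $s\le k$, then*

$$\Pr\Big(|M_s-\mathbf EZ_1|>8\sqrt{vs/k}\Big)\le e^{-s}.$$

*With $v=\mathbf EZ_1^2$, this holds for every $s\ge1$.*

**Proof.** A block has length at least $k/(2s)$. By Chebyshev's inequality, its average exceeds the stated deviation with probability at most $1/32$. At least half of the blocks do so with probability at most $2^s32^{-s/2}\le e^{-s}$. For $s>k$, use $|\mathbf EZ_1|\le(\mathbf EZ_1^2)^{1/2}$. ∎

**Proof of Theorem 4.** Let $k=\lceil808^2K(1+b^2/r^4)\rceil$. A *committee* is a tuple $(h_1,\dots,h_k)\in\mathcal H^k$.

*Step 1: typical committees.* For a pair $(g,g')\in\mathcal H^2$, write $a=g-g'$. Let $M_s(a)$ be the median of means of the numbers $\langle h_1,a\rangle,\dots,\langle h_k,a\rangle$. It depends on the committee and on $a$, but not on any posterior.

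If the committee is drawn from $Q^k$, these numbers have mean $\langle f_Q,a\rangle$ and variance $v_Q(a)=\langle a,\Sigma_Qa\rangle$. Let $t_Q(a)$ be the smallest $t\in\{1,\dots,k+1\}$ such that

$$|M_s(a)-\langle f_Q,a\rangle|\le8\sqrt{v_Q(a)\,s/k}\quad\text{for all }t\le s\le k. \tag{4}$$

By Lemma 5, $\Pr(t_Q(a)=s+1)\le e^{-s}$ for all $s\ge0$. Hence

$$\mathbf E_{Q^k}\,e^{t_Q(a)/2}\le\frac{e^{1/2}}{1-e^{-1/2}}<5 .$$

Let $\Gamma_Q$ be the set of committees for which $\mathbf E_{(g,g')\sim P\times P}\,e^{t_Q(a)/2}\le10$. Fubini's theorem and Markov's inequality give $Q^k(\Gamma_Q)\ge1/2$.

*Step 2: posteriors that share a typical committee are close.* Let $Q,Q'$ belong to the family, and suppose that some committee lies in $\Gamma_Q\cap\Gamma_{Q'}$. Fix that committee, and put

$$\Delta=f_Q-f_{Q'},\qquad\tau=\max(\tau_Q,\tau_{Q'}),\qquad t(a)=\max(t_Q(a),t_{Q'}(a)).$$

In this step, $\mathbf E$ is the expectation over $(g,g')\sim Q\times Q'$. This distribution has divergence at most $2K$ from $P\times P$. By (2), each of $\mathbf E\,t_Q$ and $\mathbf E\,t_{Q'}$ is at most $2(2K+\ln10)\le9K$. Therefore $\mathbf E\,t\le18K$.

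Let $X(a)=\langle\Delta,a\rangle$. For every $a$,

$$|X|\le\big(8\sqrt{v_Q}+8\sqrt{v_{Q'}}+|X|\big)\sqrt{t/k}. \tag{5}$$

Indeed, if $t\le k$, apply (4) to both posteriors with $s=t$. If $t=k+1$, the inequality is trivial.

We have $\mathbf E\,a=\Delta$ and $\mathbf E\,a\otimes a=\Delta\otimes\Delta+\Sigma_Q+\Sigma_{Q'}$. Thus $\mathbf EX=\|\Delta\|^2$, and (3) gives

$$\begin{aligned}\mathbf E\,v_Q,\ \mathbf E\,v_{Q'}&\le\tau\|\Delta\|^2+2\tau^2\le2(\tau+\|\Delta\|^2)^2,\\ \mathbf EX^2&\le\|\Delta\|^4+2\tau\|\Delta\|^2\le(\tau+\|\Delta\|^2)^2.\end{aligned}$$

Taking expectations in (5) and using the Cauchy–Schwarz inequality, we get

$$\|\Delta\|^2\le(16\sqrt2+1)\sqrt{18K/k}\;(\tau+\|\Delta\|^2)\le101\sqrt{K/k}\;(\tau+\|\Delta\|^2).$$

Since $101\sqrt{K/k}\le1/2$, it follows that $\|\Delta\|^2\le202\,\tau\sqrt{K/k}$.

Now let $\sigma=\max(\sigma_Q,\sigma_{Q'})$. Then $\tau\le b\sigma^2$, and the triangle inequality gives $\|u_Q-u_{Q'}\|\le2\|\Delta\|/\sigma$. Consequently,

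$$\|u_Q-u_{Q'}\|^2\le808\,b\sqrt{K/k}\le r^2 .$$

The sets $\Gamma_Q$ of distinct members of the family are therefore disjoint.

*Step 3: counting.* By the data processing inequality,

$$kK\ge\mathrm{KL}(Q^k\|P^k)\ge\mathrm{kl}\big(Q^k(\Gamma_Q)\,\|\,P^k(\Gamma_Q)\big)\ge\frac12\ln\frac1{P^k(\Gamma_Q)}-\ln2 .$$

So $P^k(\Gamma_Q)\ge e^{-2kK}/4$, and the family has at most $4e^{2kK}$ members. Our choice of $k$ gives the result. ∎

The divergence is paid twice. It sets the size of the committee in Step 2, and the cost of each committee member in Step 3.

## 4 New PAC-Bayes Theorems

The first theorem estimates the Gibbs risk on the scale of $\sigma_Q$.

**Theorem 6** *For any prior $P$ and any $\delta\in(0,1]$, there are estimates $\hat\gamma_Q$, computed from $S$ and $D_{\mathcal X}$, such that*

$$\Pr_{S\sim D^m}\big(\forall Q:\ |\hat\gamma_Q-\gamma_Q|\le\varepsilon_Q\big)\ge1-\delta,$$

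*where*

$$\varepsilon_Q\overset{\rm def}=c\left[\Big(\frac{K_Q^2\rho_Q^2}m\Big)^{1/4}+\sqrt{\frac{K_Q^2+\ln(1/\delta)}m}\,\right].$$

Equivalently, $(1-\sigma_Q\hat\gamma_Q)/2$ estimates $R(G_Q)$ to within $\sigma_Q\varepsilon_Q/2$. For fixed $m$, $K_Q$ and $\rho_Q$, this error tends to zero as $d_Q\to1/2$, whereas the error given by Theorem 1 stays above a constant multiple of $\sqrt{K_Q/m}$. The proof chains median-of-means estimators, as in [18].

**Proof.** Fix integers $K\ge1$ and $\ell$ with $K^2\le\ell<m$, and let $b=\ell/(K\sqrt m)$. Put $r_j=2^{-j}$, and let $J$ be the first index with $r_J\le\sqrt{\ell/m}$. For $0\le j\le J$, Theorem 4 gives an $r_j$-net for $(K,b)$ of size at most $e^{H_j}$, where

$$H_j=c_0\Big(\ell+\frac{\ell^2}{mr_j^4}\Big).$$

Given $Q$, take $K=K_Q$ and $\ell=\lceil\max(K^2,K\rho_Q\sqrt m)\rceil$, so that $\rho_Q\le b$. If $\ell\ge m$, set $\hat\gamma_Q=0$. The error is then at most $1\le\sqrt{\ell/m}$.

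Otherwise, choose $\pi_j$ among the normalized votes of the $j$-th net, within $r_j$ of $u_Q$. Set $\pi_{-1}=0$ and $w_j=\pi_j-\pi_{j-1}$. Then $\|w_j\|\le3r_j$. For given $(K,\ell,j)$, the function $w_j$ belongs to a set of size at most $e^{2H_j}$ that does not depend on $S$. Define

$$\hat\gamma_Q=\sum_{j=0}^JM_{s_j}\big(y_1w_j(\mathbf x_1),\dots,y_mw_j(\mathbf x_m)\big),\qquad s_j=\Big\lceil2H_j+j+2\ell+\ln\frac1\delta\Big\rceil .$$

Apply the second form of Lemma 5 to all possible $K$, $\ell$, $j$ and $w_j$. The total failure probability is at most $\delta\sum_{\ell\ge1}\sum_{j\ge0}\ell e^{-2\ell-j}<\delta$. Outside this event, for all $Q$,

$$|\hat\gamma_Q-\gamma_Q|\le r_J+24\sum_{j=0}^Jr_j\sqrt{\frac{s_j}m}\le c\sqrt{\frac{\ell+\ln(1/\delta)}m}+c\sum_{j=0}^J\frac\ell{mr_j}.$$

Since $r_J>\frac12\sqrt{\ell/m}$, the last sum is at most $4\sqrt{\ell/m}$. Finally, $\ell\le2K_Q^2+K_Q\rho_Q\sqrt m$. ∎

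The second theorem finds a good vote without being told where to look, and at a faster rate. Selecting from a net built with unlabelled data is a standard principle [19, 20]. What is new is the size of the net.

**Theorem 7** *For any prior $P$, there is a learner that maps $S$ and $D_{\mathcal X}$ to a majority vote $\widehat B$ over $\mathcal H$ with the following property. For any $\delta\in(0,1]$, put*

$$\eta_Q\overset{\rm def}=c\left[\Big(\frac{K_Q^2\rho_Q^2}m\Big)^{1/6}+\sqrt{\frac{K_Q^2+\ln(1/\delta)}m}\,\right].$$

*With probability at least $1-\delta$, for all $Q$ with $R(G_Q)\le1/2$ and all $t\in(0,1]$,*

$$\sqrt{R(\widehat B)}\le\sqrt{C_Q}+\eta_Q\qquad\text{and}\qquad\sqrt{R(\widehat B)}\le\sqrt{\Pr\big(yf_Q(\mathbf x)<t\sigma_Q\big)}+\frac{\eta_Q}t .$$

The second inequality is a margin bound in which the margin is measured relative to its own root mean square.

**Proof.** For an integer $\ell\ge1$, let $r=\sqrt{\ell/m}$. Let $\mathcal N_\ell$ be the union, over integers $1\le K\le\sqrt\ell$, of $r$-nets with parameters $K$ and $b=\ell^{3/2}/(Km)$. Since $K^2b^2/r^4=\ell$, Theorem 4 gives $\ln|\mathcal N_\ell|\le(2c_0+1)\ell$.

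Put $p_\ell=\sqrt{(2c_0+2)\ell/m}$. The learner returns the vote $B_{Q'}$ that minimizes $\sqrt{R_S(B_{Q'})}+p_\ell$ over $\ell\ge1$ and $Q'\in\mathcal N_\ell$.

For a fixed classifier, Chernoff's bound gives $\Pr(\mathrm{kl}(R_S\|R)>z)\le2e^{-mz}$. Also, $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. By a union bound, with probability at least $1-\delta$, all $\ell$ and all $Q'\in\mathcal N_\ell$ satisfy

$$\Big|\sqrt{R_S(B_{Q'})}-\sqrt{R(B_{Q'})}\Big|\le p_\ell+\sqrt{\ln(2/\delta)/m}.$$

On this event, for all $\ell$ and all $Q'\in\mathcal N_\ell$,

$$\sqrt{R(\widehat B)}\le\sqrt{R(B_{Q'})}+2p_\ell+2\sqrt{\ln(2/\delta)/m}. \tag{6}$$

Given $Q$, take $\ell=\lceil\max(K_Q^2,(K_Qm\rho_Q)^{2/3})\rceil$. Some $Q'\in\mathcal N_\ell$ then has $\|u_{Q'}-u_Q\|\le r$. An error of $B_{Q'}$ implies $yu_{Q'}\le0$, and hence $|y-\gamma_Qu_{Q'}|\ge1$. By (1),

$$\sqrt{R(B_{Q'})}\le\|y-\gamma_Qu_{Q'}\|\le\sqrt{C_Q}+r.$$

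Similarly, $\phi(z)=\min\{1,\max\{0,1-z/t\}\}$ is $1/t$-Lipschitz, so

$$\sqrt{R(B_{Q'})}\le\|\phi(yu_{Q'})\|\le\sqrt{\Pr(yu_Q<t)}+r/t .$$

Insert these in (6), and use $\ell/m\le2K_Q^2/m+(K_Q^2\rho_Q^2/m)^{1/3}$. ∎

The prior may depend on $D_{\mathcal X}$, which lets us treat a class of VC dimension $V\ge1$. Fix $\sigma_0\in(0,1]$ and put $\alpha=\sigma_0^2/(16m)$. By [21], some set of at most $e(V+1)(2e/\alpha)^V$ voters contains a voter within disagreement $\alpha$ of each $h\in\mathcal H$. Take $P$ uniform on this set.

Rounding the voters of $Q$ to this set moves $f_Q$ by at most $2\sqrt\alpha$, and each $\langle h,h'\rangle$ by at most $4\alpha$. If $\sigma_Q\ge\sigma_0$, it therefore moves $u_Q$ by at most $1/\sqrt m$ and leaves a relative dispersion of at most $4\rho_Q+1/m$. The same proof then gives Theorem 7 for all such $Q$, with $V\ln(em/\sigma_0)$ in place of $K_Q$. The weakness of the voters enters only through a logarithm.

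## 5 PAC-Bayes Bounds for $R(B_Q)$ and Their Tightness

Theorem 6 and Equation (1) give a certificate for every majority vote.

**PAC-Bound 1** *(semi-supervised bound) For any prior $P$ and any $\delta\in(0,1]$,*

$$\Pr_{S\sim D^m}\Big(\forall Q:\ R(B_Q)\le1-\max\{0,\hat\gamma_Q-\varepsilon_Q\}^2\Big)\ge1-\delta .$$

On the event of Theorem 6, this bound is at most $C_Q+4\varepsilon_Q$ whenever $R(G_Q)\le1/2$. Unlike the three bounds of [3], its slack does not grow as $d_Q\to1/2$ with $\rho_Q$ fixed.

We now replace $D_{\mathcal X}$ by a sample $S'$ of $m'$ unlabelled examples, independent of $S$. Let

$$\zeta_K\overset{\rm def}=\sqrt{\frac2{m'}\Big(2K+\ln\frac{m'+1}\delta\Big)}.$$

**Proposition 8** *Using only $S$ and $S'$, Theorems 6 and 7 and PAC-Bound 1 hold with confidence $1-2\delta$ and a larger $c$, for all $Q$ such that $\sigma_Q^2\ge3m\zeta_{K_Q}$. They also hold with $\rho_Q$ measured on $S'$, for all $Q$ whose $\sigma_Q^2$ measured on $S'$ is at least $2m\zeta_{K_Q}$.*

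Up to a logarithm, $m^2K_Q/\sigma_Q^4$ unlabelled examples are thus enough.

**Proof.** Tildes denote quantities measured on $S'$. Apply Theorem 1 to the events $h(\mathbf x)\ne h'(\mathbf x)$, with prior $P\times P$, and use Pinsker's inequality. With probability at least $1-\delta$, the following holds for all $K$ and all $Q,Q'$ of divergence at most $K$: the empirical and true values of $\langle h,h'\rangle$ differ by at most $\zeta_K$ in $L^2(Q\times Q')$. Hence $\langle f_Q,f_{Q'}\rangle$ is estimated to within $\zeta_K$. So is $\tau_Q$, by the projection used in Proposition 3.

Apply Theorem 4 to the empirical distribution of $S'$. Build the nets only from posteriors with $\tilde\sigma_Q^2\ge2m\zeta_K$, using the functions $\tilde u_Q=f_Q/\tilde\sigma_Q$. Every $Q$ with $\sigma_Q^2\ge3m\zeta_K$ qualifies. For qualifying posteriors, the true and empirical values of $\|\tilde u_Q-\tilde u_{Q'}\|^2$ differ by at most $2/m$. Moreover,

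$$\|\tilde u_Q-u_Q\|\le\frac1{2m},\qquad\tilde\rho_Q\le\frac32\rho_Q+\frac1{2m}.$$

All radii in Section 4 are at least $1/(2\sqrt m)$. These perturbations therefore increase the radii, and the integers $\ell$, by at most constant factors. Both proofs now apply conditionally on $S'$. ∎

Proposition 7 of [3] suggested that estimates of $C_Q$ meet an inherent limit. The next result locates this limit. It combines the usual unseen-points argument [22] with random voters, which also appear in the margin lower bounds of [23].

**Theorem 9** *(Inapproachability result) Let $K\ge1$ be an integer and let $b>0$. In each case below, there are a finite $\mathcal H$, a uniform prior and a known $D_{\mathcal X}$ with the stated property.*

*(a) Let $0<w\le\min(1,b)$, $0<\theta\le1$, $\xi>0$ and*

$$m\le\frac1{4w}\min\Big\{\frac K{\theta^2},\ \frac{K^2b^2}{w^2}\Big\}.$$

*Every learner has expected risk at least $w/4$ on some $D$ that admits a posterior with $K_Q\le K$, $\rho_Q\le b$, $\theta_Q=\theta$ and $C_Q\le\xi$.*

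*(b) Let $m\ge K$. For every choice of estimates $\hat\gamma_Q$, some $D$ satisfies*

$$\mathbf E\sup_{K_Q\le K,\ \rho_Q\le b}|\hat\gamma_Q-\gamma_Q|\ \ge\ \frac1{10}\min\Big\{1,\Big(\frac{K^2b^2}m\Big)^{1/4}\Big\}.$$

**Proof.** Both parts use one construction, with integers $N\ge K$ and $n$, and numbers $w,a,\lambda\in(0,1]$.

An input contains a cell $j\in\{0,\dots,N\}$. Cell $0$ has probability $1-w$, and each other cell has probability $w/N$. The voters are indexed by $(s,i)\in\{-1,+1\}^N\times\{1,\dots,n\}$, and their outputs are the remaining coordinates of the input. Given $j$, these outputs are independent. They have mean $as_j$ if $j\ge1$, and mean $\lambda$ if $j=0$. For $v\in\{-1,+1\}^N$, the distribution $D_v$ gives label $v_j$ to cell $j\ge1$ and label $+1$ to cell $0$. All the $D_v$ have the same input marginal.

Let $\beta=\sqrt{K/N}$. Under $Q_v$, the index $i$ is uniform, and the $s_j$ are independent with means $\beta v_j$. Then $\mathrm{KL}(Q_v\|P)\le N\beta^2=K$.

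Write each voter as its conditional mean given $j$ plus a residual. The residuals have norm at most $1$, and are orthogonal to each other and to all functions of $j$. Since $\sum_hQ_v(h)^2\le1/n$, we obtain

$$0\le\sigma_{Q_v}^2-\big(wa^2\beta^2+(1-w)\lambda^2\big)\le\frac1n,\qquad\tau_{Q_v}\le\frac{wa^2(1-\beta^2)}{\sqrt N}+\frac1{\sqrt n}. \tag{7}$$

Under $D_{v'}$, we also have

$$\theta_{Q_v}=(1-w)\lambda+\frac{wa\beta}N\sum_{j=1}^Nv_jv'_j. \tag{8}$$

Draw $v$ uniformly and $S\sim D_v^m$. If $m\le N/(2w)$, each cell $j\ge1$ is absent from $S$ with probability at least $1/2$. Given $S$, the labels of the absent cells are fair coins.

(a) Take $N=\lfloor\min\{K/\theta^2,K^2b^2/w^2\}\rfloor$, which is at least $K$ and satisfies $m\le N/(2w)$. Take $\lambda=\theta$ and $a=\theta/\beta\le1$. Under $D_v$, Equations (7) and (8) give $\theta_{Q_v}=\theta$ and $C_{Q_v}\le1/(n\theta^2)$. For large $n$, they also give $\rho_{Q_v}\le w\sqrt N/K\le b$. The absent cells have expected mass at least $w/2$, and any learner errs on them with probability $1/2$.

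(b) Let $r=\min\{1,(K^2b^2/m)^{1/4}\}$. Take $N=m$, $w=1/2$, $a=r$ and $\lambda=\beta$. For large $n$, Equation (7) gives $\beta/\sqrt2\le\sigma_{Q_v}\le5\beta/4$ and $\rho_{Q_v}\le r^2\sqrt m/K\le b$.

Let $v'$ be a conditionally independent copy of $v$ given $S$. The cells on which $v$ and $v'$ differ have expected mass at least $1/8$. By (8), the values of $\gamma_{Q_v}$ under $D_v$ and $D_{v'}$ differ in expectation by at least $(r\beta/4)/(5\beta/4)=r/5$. This difference is at most the sum of the two uniform errors. Since $(v,S)$ and $(v',S)$ have the same law, each uniform error has expectation at least $r/10$. ∎

Thus Theorem 6 is optimal up to constants when $b\ge K/\sqrt m$, and Theorem 7 when $b\ge K^2/m$. In particular, let $\epsilon\le1/8$ and $b\ge8\epsilon$. Suppose that some posterior with $\theta_Q>0$ has $K_Q\le K$, $\rho_Q\le b$ and $C_Q\le\epsilon/2$. The worst-case number of labels needed to reach expected risk $\epsilon$ is then

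$$\Theta\big(K^2b^2/\epsilon^3\big).$$

The upper bound follows by integrating Theorem 7 over $\delta$. The lower bound is part (a) with $w=8\epsilon$ and small $\theta$. When $b$ is of order $\epsilon$, the number of labels is $\Theta(K^2/\epsilon)$.

We finish by showing that both ingredients of our approach are needed. First, without unlabelled data the factor $1/\theta^2$ returns, even for independent errors. A Gaussian analogue of this fact appears in [12].

**Proposition 10** *Let $0<\theta\le1/2$, $n\ge16$, $K\ge2\ln(10^4n)$ and $m\le K/(2\theta^2)$. There is a finite $\mathcal H$, with uniform prior, such that every learner that sees only $S$ has expected risk above $0.45$ on some $D$ with the following property. Some $Q$ with $\mathrm{KL}(Q\|P)\le K$ is uniform on at least $n$ voters that have advantage $\theta$ and independent errors.*

**Proof.** Let $\alpha=2e^{-K}$ and $N=\lceil2n/\alpha\rceil$. The voters are the coordinates of $\mathbf x\in\{-1,+1\}^N$. Draw independent $s_h\in\{-1,0,1\}$ with $\Pr(s_h=1)=\Pr(s_h=-1)=\alpha$. Let $y$ be a fair sign. Given $y$, let the $yx_h$ be independent with means $\theta s_h$.

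For one coordinate, let $L_\pm=\prod_{i\le m}(1\pm\theta y_ix_{ih})$ and $L=1-2\alpha+\alpha(L_++L_-)\ge1/2$. Then $\hat s_h=\mathbf E[s_h\mid S]=\alpha(L_+-L_-)/L$. Writing $\mathbf E_0$ for the expectation under fair signs,

$$\mathbf E\,\hat s_h^2=\mathbf E_0\frac{\alpha^2(L_+-L_-)^2}L\le4\alpha^2(1+\theta^2)^m\le4\alpha^2e^{K/2}.$$

Given $S$ and a new label $y$, the coordinates of the new input are independent with means $y\theta\hat s_h$. The divergence between its laws for $y=+1$ and $y=-1$ is at most $3\theta^2\sum_h\hat s_h^2$. This has expectation at most $18ne^{-K/2}\le0.0018$. By Pinsker's inequality, every learner has average risk at least $0.485$.

By Chernoff's bound, at least $\alpha N/2\ge n$ coordinates have $s_h=1$, except with probability $e^{-4}<0.02$. The uniform posterior on these coordinates then has divergence at most $\ln(2/\alpha)=K$. ∎

Take $n=\lceil\theta^{-4}\rceil$ and the smallest allowed $K$. By Proposition 3 and Theorem 7, $O(\ln^2(1/\theta))$ labels then give any fixed accuracy as $\theta\to0$. Without unlabelled data, $\Omega(\theta^{-2}\ln(1/\theta))$ labels are needed. The saving is exponential.

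Second, the condition that makes a vote accurate in [3], namely a small mean covariance of the errors, does not make it learnable from few labels. This remains so with exact pairwise independence.

**Proposition 11** *For every power of two $q\ge128$, there are a known $D_{\mathcal X}$ and a class with $\ln|\mathcal H|=O(q\ln q)$ such that the following holds. Every learner with fewer than $2^{q/2}$ labels has expected risk at least $1/16$ on some $D$ that admits a posterior with $\theta_Q>0$ and $C_Q\le64/q$, uniform on voters with pairwise independent errors.*

**Proof.** Let $k=q/2$, and let $\chi:\mathbb F_q\to\{-1,+1\}$ be a nontrivial additive character. An input contains a uniform $(z,t)\in\mathbb F_q^k\times\mathbb F_q$, together with the independent auxiliary randomness described below. Each multilinear polynomial $p$ in $k$ variables defines the labelling $y=\chi(t\,p(z))$.

There are $q^{2^k}$ such labellings. By the Schwartz–Zippel lemma, any two differ with probability at least $1/4$. Once the inputs and the learner's randomness are fixed, the learner has at most $2^m$ possible outputs. Each has risk below $1/8$ for at most one $p$. For $m<2^k$, the risk averaged over $p$ is therefore at least $1/16$.

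It remains to build the voters. Create $q/16$ *slots* for each affine line of $\mathbb F_q^k$, and let $n$ be the number of slots. A line has mass $\alpha=q^{1-k}$, and counting lines gives $q/16\le n\alpha^2\le q/8$. Let $A$ be the covariance matrix of the $n$ indicators that $z$ lies on the line of a slot. Each point lies on $n\alpha$ slots, and each pair of distinct points on $q/16$ slots. Hence

$$\|A\|=\frac{n\alpha-q/16}{q^k}\le\frac{n\alpha^2}q\le\frac18 .$$

The operator norm is submultiplicative for entrywise products, so the matrix with entries $\sin(\pi A_{ee'}/2)$ has norm at most $\sinh(\pi/16)<1$. There is thus a centered Gaussian vector with unit variances and correlations $-\sin(\pi A_{ee'}/2)$. By the arcsine formula, its signs $\nu_e$ satisfy $\mathbf E\,\nu_e\nu_{e'}=-A_{ee'}$ for $e\ne e'$.

A voter consists of a slot $e$ and a polynomial $g$ of degree at most $k$ on the line of $e$. It tosses its own fair coin. On heads, it outputs $\nu_e$. On tails, it outputs $\chi(t\,g(z))$ if $z$ is on its line, and its own fair sign otherwise. There are $nq^{k+1}=e^{O(q\ln q)}$ voters.

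Given $p$, let $Q$ be uniform on the $n$ voters whose $g$ is the restriction of $p$. Each has advantage $\alpha/2$. For two of them, in slots $e\ne e'$,

$$\langle h,h'\rangle=\tfrac14(-A_{ee'})+\tfrac14(A_{ee'}+\alpha^2)=(\alpha/2)^2 .$$

Their errors are uncorrelated, and hence independent. Proposition 3 gives $C_Q\le4/(n\alpha^2)\le64/q$. ∎

## 6 Conclusion

With unlabelled data, the number of labels needed to certify or to learn a majority vote can be bounded without reference to the weakness of its voters. It is governed by the square of the divergence to the prior and by the relative dispersion of the pairwise disagreements. For bounded dispersion, this removes the degradation near $d_Q=1/2$ that was identified in [3], and Theorem 9 shows that the resulting rates are optimal.

The results concern the number of labels only. We have not optimized the constants, which are too large for numerical use, and we give no efficient way to build the nets. A gap also remains for $n$ voters of advantage $\theta$ with exactly pairwise independent errors. Their vote is accurate once $n\gg\theta^{-2}$, and $O(K^2)$ labels suffice once $n\ge\theta^{-4}$. Proposition 11 shows that superpolynomially many labels in $K$ can be needed near the first threshold. We do not know whether polynomially many suffice when $n=\theta^{-\kappa}$ for a fixed $\kappa\in(2,4)$.

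## References

[1] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363, 1999.

[2] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3:233–269, 2002.

[3] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NIPS*, 2006.

[4] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16:787–860, 2015.

[5] A. Masegosa, S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.

[6] P. Viallard, P. Germain, A. Habrard, and E. Morvant. Self-bounding majority vote learning algorithms by the direct minimization of a tight PAC-Bayesian C-bound. arXiv:2104.13626, 2021.

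[7] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

[8] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

[9] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.

[10] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28, 1979.

[11] F. Parisi, F. Strino, B. Nadler, and Y. Kluger. Ranking and combining multiple predictors without labeled data. *PNAS*, 111:1253–1258, 2014.

[12] E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. *NeurIPS*, 2024.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

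[14] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *ACM Conference on Electronic Commerce*, 2003.

[15] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

[16] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

[17] G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

[18] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv preprint, 2025.

[19] G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.

[20] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

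[21] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69:217–232, 1995.

[22] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[23] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*, 2019.
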